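# The Price of Being Current: Reporting Lag and Regret in Smooth Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu and Wells (2026) determined the regret that a drifting $K$-armed bandit must pay for width-$w$ confidence intervals around all current treatment effects. We ask how much of this price comes from having to report immediately. The interval for round $t$ may be issued $\ell T$ rounds late, or must be issued early if $\ell<0$. For their Hölder classes, with exponent at most one, waiting does not change the order of the price. For smoother drift it does.

Suppose that the $k$th derivative of each mean reward is bounded by $L_k$, for an arbitrary sequence $(L_k)$. Put $J(w)=\inf_k(L_k/w)^{1/k}$ and $H(w)=\int_w^1J(\eta)\,d\eta/\eta$. When $H\ge\log^2(1/w)$, we show that the price at lag $\ell\ge0$ and confidence $1-\delta$ is
$$
\frac{K}{w^2}\log\frac{KH}{\delta}\left(J+\frac{H}{\sqrt{1+H\ell}}\right)
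$$
up to universal constants. Thus the refresh count $J$ prices retrospective inference, while the entropy integral $H$ prices current inference. Reporting early multiplies the price by $\exp\Theta(\sqrt{H|\ell|})$, which is a power of $1/w$ for analytic drift. For two arms, very smooth drift and high confidence, we also find the exact constant. Its dependence on the lag is one Bessel curve, the same for all such classes.

## 1 Introduction

An adaptive experiment that reports treatment effects must keep pulling arms that it knows to be inferior. If the effects drift, it must do so throughout the horizon. Sahu and Wells (2026) quantified this cost for Hölder drift with exponent $\beta\le1$ and constant $L$. Information must be refreshed about $(L/w)^{1/\beta}$ times, and each refresh takes about $w^{-2}$ pulls of every arm.

Their intervals must be issued before the round that they describe. However, the sign-recovery lemma behind their lower bound allows an estimator that sees the entire history. For $\beta\le1$, a real-time report therefore costs the same, up to constants, as a report written after the experiment. This leaves open whether timeliness has a price of its own. The question arises in two directions.

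**Delayed reports.** A monitoring committee may be content to learn on Friday what the effect was on Monday. Observations from both sides of Monday are then available. The designer needs to know how much exploration the delay saves.

**Advance commitments.** A platform may have to fix tomorrow's configuration today. Its interval must then cover an effect that has not yet been realized.

### 1.1 Regret and inference under drift

Simchi-Levi and Wang (2025) studied the tradeoff between regret and estimation in stationary bandits. Jia et al. (2023) and Suk (2025) studied dynamic regret under higher-order smoothness, without an inferential constraint. Sahu and Wells (2026) combined drift with simultaneous inference and showed that a logarithmic factor for simultaneity is necessary. We use their model and their separation of reserved rounds from reward-learning rounds.

### 1.2 Filtering, smoothing and extrapolation

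For a Gaussian process in white noise, the error at each lag is given by spectral factorization (Wiener, 1949). The error at lag zero is a logarithmic integral of the spectrum (Yovits and Jackson, 1955). Duncan (1970) related it to mutual information, and Guo, Shamai and Verdú (2005) showed that it is an average of smoothing errors over signal-to-noise ratios. The relation between $H$ and $J$ is a minimax counterpart of their identity. Venkat et al. (2013) showed that mutual information does not in general determine the error at intermediate lags. These results are Bayesian and concern passive observation.

In minimax theory, Donoho (1994) reduced the estimation of a linear functional to a modulus of continuity, and Gao (2017) solved the boundary problem for a second-order Hölder class. Golubev, Levit and Tsybakov (1996) obtained exact constants for analytic functions without a boundary. Ibragimov (1998, 2000) treated analytic functions on an interval and their extrapolation. Demanet and Townsend (2016) showed that extrapolating an analytic function leaves a fractional power of the perturbation level. One-sided and two-sided recovery have also been compared for linear recurrences (Ostrovskii, 2024) and for noiseless band-limited samples (Huang and Zhang, 2026).

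That endpoints are harder is thus known for particular classes. We know of no matching minimax bounds that are uniform over smoothness and lag, even for passive sampling. We ask:

> *How does the regret needed for valid inference depend on when the interval must be reported, and which features of the drift class determine this dependence?*

### 1.3 Contributions

1. **The regret–lag tradeoff.** For arbitrary derivative bounds, we determine the price of inference at lag $\ell\ge0$ up to universal constants. For early reports we determine it up to a constant in the exponent. The lower bound holds for all adaptive policies.
2. **An explicit policy.** SAGE attains the tradeoff by smoothing rewards in the square root of their age. One formula covers late, current and early reports.
3. **An exact law.** For two arms and very smooth drift, we identify the leading constant as a function of the lag. The class enters only through $H$.

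### 1.4 Organization

Section 2 gives the model and Section 3 the results. Appendix A contains the analytic lemmas, and Appendices B–D prove the theorems.

### 1.5 Notation

The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $x_+=\max(x,0)$, $\operatorname{sinc}z=\sin(z)/z$ and $\widehat f(\omega)=\int f(u)e^{-i\omega u}du$. Norms of functions are taken on the real line. A function *has type $\Omega$* if it is entire of exponential type at most $\Omega$.

## 2 Lagged-effect bandit model

Fix $L_k\in(0,\infty]$ for $k\ge1$, not all infinite, and put $L_0=1$. Let
$$
\mathcal S=\{f:\mathbb R\to\mathbb R:\ \|f^{(k)}\|_\infty\le L_k\text{ for all }k\ge0\}.
$$
For $k\ge1$, a finite $L_k$ means that $f^{(k-1)}$ is $L_k$-Lipschitz, and an infinite one imposes nothing. The class $\mathcal M$ consists of all $\mu=(\mu_0,\dots,\mu_{K-1})$ with $\mu_a\in\mathcal S$ and $\mu_a\ge0$, where $K\ge2$.

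In round $t\le T$ the learner chooses $A_t$ and observes $Y_t\sim\mathrm{Bern}(\mu_{t,A_t})$, where $\mu_{t,a}=\mu_a(t/T)$. The history, including internal randomness, generates $\mathscr F_t$. The effects are $\tau_t(a)=\mu_{t,a}-\mu_{t,0}$ for $a\ge1$, and the regret is $\mathbb E\sum_t(\max_a\mu_{t,a}-\mu_{t,A_t})$.

**Definition 1 (Validity at lag $\ell$).** Let $\ell T$ be an integer, and call $t$ a *target* if $T/2\le t\le(1-\ell_+)T$. A procedure is *$(w,\delta,\ell)$-valid* if it reports $\mathscr F_{t-1+\ell T}$-measurable intervals $\mathscr C_t(a)$ such that, for every $\mu\in\mathcal M$,
$$
\mathbb P_\mu\big(\tau_t(a)\in\mathscr C_t(a)\text{ and }|\mathscr C_t(a)|\le w\text{ for all targets }t\text{ and all }a\ge1\big)\ge1-\delta .
$$

Let $\mathscr R^\star_T(w,\delta,\ell)$ be the minimax regret over valid procedures. When $\ell=0$ and only $L_1$ is finite, this is the Lipschitz problem of Sahu and Wells.

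For $\eta\in(0,1]$, define the *refresh count* and the *entropy integral* by
$$
J(\eta)=\inf_{k\ge1}(L_k/\eta)^{1/k},\qquad H(\eta)=\int_\eta^1J(\eta')\,\frac{d\eta'}{\eta'} .
$$
We abbreviate $J=J(w)$, $H=H(w)$, $n=\log(1/w)$ and $\Lambda=\log(KH/\delta)$. Throughout we assume
$$
H\ge n^2,\tag{1}
$$
which excludes classes that hardly drift over the horizon.

To separate inference from reward learning, consider a policy that is told at the start of each round whether that round is reserved, and that sees only the other rounds. Let $\mathscr R^\circ_T$ be its minimax regret on those rounds, with the worst case taken over $\mathcal M$ and all deterministic reserved sets.

**Remark 1.** All means are $2J$-Lipschitz by Lemma 1 below. Restarting EXP3 every $b$ rounds, as in Sahu and Wells (2026, Appendix B), gives $\mathscr R_T^\circ\lesssim T\sqrt{K\log K/b}+Jb$. Hence $\mathscr R^\circ_T\lesssim(KJ\log K)^{1/3}T^{2/3}$ for $T\ge KJ\log K$.

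## 3 Theoretical results

### 3.1 The regret–lag tradeoff

For $c>0$, define
$$
V_c(\ell)=\begin{cases}J+H/\sqrt{1+H\ell},&\ell\ge0,\\ H\exp\big(c\sqrt{H|\ell|}\big),&\ell<0,\end{cases}
\qquad \mathcal P_c(\ell)=\frac{K\Lambda}{w^2}V_c(\ell).
$$

**Theorem 1 (Regret–lag tradeoff).** *There are universal constants $c_0,c,C>0$ with the following property. Suppose that (1) holds, $w,\delta\le c_0$, $|\ell|\le1/16$, $\ell\ge-c_0H/J^2$ and $\mathcal P_C(\ell)\le c_0T$. Then*
$$
\mathcal P_c(\ell)\ \lesssim\ \mathscr R^\star_T(w,\delta,\ell)\ \lesssim\ \mathcal P_C(\ell)+\mathscr R^\circ_T .
$$
*A lower bound of order $KJ\Lambda/w^2$ holds even if all intervals are issued after round $T$.*

*Proof.* See Appendix B. ∎

For $\ell\ge0$ the two prices coincide, and we write $\mathcal P(\ell)$. By Remark 1, $\mathscr R_T^\star\asymp\mathcal P(\ell)$ at least for all feasible $T\le\mathcal P(\ell)/w$.

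There are three regimes, in units of $K\Lambda/w^2$. Up to lag $1/H$ the price is $H$. It then falls as $\sqrt{H/\ell}$. At lag $H/J^2$ it reaches the retrospective value $J$. Since $H\le nJ$, this decline cannot be seen in bounds that suppress logarithms.

The lower bound explains the gap. A smooth trajectory can stay almost flat and then move by $w$ within time $1/H$, at the expense of a much larger excursion afterward. A late report sees that excursion, whereas a current report must detect its beginning. This is a form of superoscillation (Berry, 1994).

**Corollary 1 (Three drift classes).** *Up to universal constants, the quantities in Theorem 1 are as follows.*

| Drift class | Retrospective: $J$ | Current: $H$ | Sufficient lag: $H/J^2$ |
|---|---|---|---|
| One finite bound, $L_k=L$ | $(L/w)^{1/k}$ | $\min(k,n)\,J$ | $\min(k,n)/J$ |
| Band-limited, $L_k=\Omega^k$ | $\Omega$ | $n\Omega$ | $n/\Omega$ |
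| Analytic, $L_k=k!\rho^{-k}$ | $n/\rho$ | $n^2/\rho$ | $\rho$ |

*For analytic drift and $\ell<0$ in the range of Theorem 1, the price is $K\Lambda(n^2/\rho)\,w^{-2-\Theta(\sqrt{|\ell|/\rho})}$.*

*Proof.* In the first row, $H=kJ(1-w^{1/k})$. In the second, $J(\eta)\equiv\Omega$. In the third, $e^x\ge x^k/k!$ and the choice $k=\lceil\log(e/\eta)\rceil$ give $\log(1/\eta)\le\rho J(\eta)\le e\lceil\log(e/\eta)\rceil$. Finally, $\sqrt{H|\ell|}\asymp n\sqrt{|\ell|/\rho}$. ∎

Some restriction on negative lags is necessary. For Lipschitz drift, $H/J^2\asymp w/L_1$, and a mean can change by more than $w$ over a time of this order.

### 3.2 SAGE: Square-root AGE weighting

The policy uses universal constants $C_1,C_2,c_1$, fixed in Appendix C. Set
$$
M=\lceil n+H/J+C_1\rceil,\qquad \Omega_j=2J(e^{j-M}),\qquad B=C_2\big(\sqrt H+J\sqrt{|\ell|}\big).
$$
Let $y_0=\sqrt\ell$, which is imaginary for an early report. Define
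$$
W(z)=\operatorname{sinc}^2\!\Big(\frac{Bz}{16}\Big)\prod_{j=0}^{M-1}\operatorname{sinc}(\lambda_jz),\qquad \lambda_j=16+\frac{128\,\Omega_j}{B},
$$
$$
\Phi(y)=\frac B\pi W(y-y_0)\Big[\operatorname{sinc}\big(B(y-y_0)\big)-\operatorname{sinc}(By_0)\cos(By)\Big].
$$
Such products of sinc functions are classical (Ingham, 1934). The weight given to age $x$ is
$$
\kappa(x)=\frac{\operatorname{Re}[\Phi(\sqrt x)+\Phi(-\sqrt x)]}{2\sqrt x}\,\mathbf 1\{0<x\le1/4\}.
$$

**Algorithm 1 (SAGE).**

1. Divide the horizon into blocks of $m=\lfloor c_1KT/\mathcal P_C(\ell)\rfloor$ rounds. Reserve the first $K$ rounds of each block and pull each arm once in them.
2. On the other rounds, run a policy with regret of order $\mathscr R_T^\circ$.
3. Let $Z_a(u)$ be the last reserved reward of arm $a$ from a round strictly before $uT$. Compute $\widehat\mu_{t,a}=\int\kappa(x)Z_a(t/T+\ell-x)\,dx$.
4. Report $\mathscr C_t(a)=[\widehat\mu_{t,a}-\widehat\mu_{t,0}\pm w/2]$.

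**Theorem 2 (Upper bound for SAGE).** *Under the conditions of Theorem 1, SAGE is $(w,\delta,\ell)$-valid and reserves $O(\mathcal P_C(\ell))$ rounds.*

*Proof.* See Appendix C. ∎

### 3.3 The exact price for very smooth drift

Let $\mathsf J_0,\mathsf J_1$ be the Bessel functions of the first kind, and define
$$
\mathcal B(x)=\mathsf J_0(2\sqrt x)^2+\mathsf J_1(2\sqrt x)^2=1-\int_0^x\frac{\mathsf J_1(2\sqrt y)^2}{y}\,dy .
$$
This function is entire, and it is positive and decreasing on $\mathbb R$.

**Theorem 3 (Bessel law).** *Let $K=2$. Consider a sequence of problems, in which the class may vary, with $w\to0$ and*
$$
\frac H{n^2}\to\infty,\quad \frac{H}{J\log n}\to\infty,\quad \frac{\log(1/\delta)}{\log T}\to\infty,\quad \frac{Tw^2}{H\log(1/\delta)}\to\infty,\quad \frac{2H\ell}\pi\to x\in\mathbb R .
$$
*Put*
$$
\mathcal P^\star=\frac{32}{27\pi}\,\mathcal B(x)\,\frac{H\log(1/\delta)}{w^2}.
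$$
*Then $(1-o(1))\mathcal P^\star\le\mathscr R_T^\star(w,\delta,\ell)\le(1+o(1))\mathcal P^\star+\mathscr R_T^\circ$. If also $wT=o(\mathcal P^\star)$, then $\mathscr R_T^\star\sim\mathcal P^\star$.*

*Proof.* See Appendix D. ∎

The first two conditions hold for band-limited drift with $\Omega/n\to\infty$ and for analytic drift with $\rho\to0$. They also hold for every fixed Gevrey class $L_k=(k!)^s$ with $s>1$, where $J$ and $H$ have orders $n^s$ and $n^{s+1}$.

In each case, waiting $\pi T/(2H)$ rounds multiplies the price by $\mathcal B(1)\approx0.38$. Reporting that much earlier multiplies it by $\mathcal B(-1)\approx2.67$. Up to scaling, $\mathcal B$ is the diagonal of the Bessel kernel that governs orthogonal polynomials at a hard edge (Lubinsky, 2008).

## 4 Conclusion

Counting refreshes gives the price of reconstructing a trajectory. Following it in real time costs the integral of that count over all coarser accuracies. The two agree for Lipschitz drift and separate as smoothness grows, with a square-root law in between. We have not determined the sharp reward-learning term for general $(L_k)$, the price when (1) fails, or the exact constant at a fixed confidence level.

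## Appendix A: Auxiliary results

We use three classical facts. The first two are in Akhiezer (1956), and the third is due to Kolmogorov (1939).

- **(F1)** If $g$ has type $\Omega$ and is bounded on $\mathbb R$, then $|g(z)|\le\|g\|_\infty e^{\Omega|\operatorname{Im}z|}$ and $\|g^{(k)}\|_\infty\le\Omega^k\|g\|_\infty$.
- **(F2)** If $\|f^{(k)}\|_\infty\le L$ and $\Omega>0$, some real $g$ of type $\Omega$ satisfies $\|f-g\|_\infty\le\frac\pi2L\Omega^{-k}$.
- **(F3)** $\|f'\|_\infty\le\frac\pi2\|f\|_\infty^{1-1/k}\|f^{(k)}\|_\infty^{1/k}$.

**Lemma 1 (The smoothness class).** *Let $w\le1/2$.*

*(i) $\sqrt H\le H/n\le J\le2H$. For $z\ge0$, both $H(we^{-z})/H$ and $J(we^{-z})/J$ are at most $e^{zJ/H}$.*

*(ii) Every $f\in\mathcal S$ is $2J$-Lipschitz.*

*(iii) Let $M\in\mathbb N$, $\varepsilon>0$ and $\eta_j=e^{j-M}$. Every $f\in\mathcal S$ can be written as $f=g_*+\sum_{j=0}^{M-1}g_j$, where $\|g_*\|_\infty\le2\eta_0$, $\|g_j\|_\infty\le8\eta_j$, and $g_j$ has type $(1+\varepsilon)J(\eta_j)$. Moreover,*
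$$
H(\eta_0)\le\sum_{j=0}^{M-1}J(\eta_j)\le H(\eta_0)+J(\eta_0).
$$

*Proof.* (i) The function $x\mapsto\log J(e^{-x})=\inf_k(\log L_k+x)/k$ is concave, nondecreasing and $1$-Lipschitz. Hence $(1-w)J\le H\le nJ$, and (1) gives $\sqrt H\le H/n$. By concavity,
$$
\frac{H(e^{-x})}{J(e^{-x})}=\int_0^x\frac{J(e^{y-x})}{J(e^{-x})}\,dy
$$
is nondecreasing in $x$. Its reciprocal is the logarithmic derivative of $H(e^{-x})$, and is at most $J/H$ for $x\ge n$. Both growth bounds follow.

(ii) By (F3), $\|f'\|_\infty\le2J(1)\le2J$.

(iii) For $j<M$, choose $k$ with $(L_k/\eta_j)^{1/k}\le(1+\varepsilon)J(\eta_j)$. By (F2), some $f_j$ of type $(1+\varepsilon)J(\eta_j)$ is within $2\eta_j$ of $f$. Put $f_M=0$, $g_*=f-f_0$ and $g_j=f_j-f_{j+1}$. The last display compares a monotone sum with its integral. ∎

Now let $h\ge0$ be even, bounded and supported in $[-\Omega,\Omega]$, with $\alpha=\pi^{-1}\int h>0$. Let $X_h$ be the Hilbert space of real $f\in L^2$ with
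$$
\|f\|_h^2=\frac1{2\pi}\int\frac{|\widehat f|^2}{e^{2h}-1}<\infty ,
$$
where $\widehat f$ must vanish wherever $h$ does. Define the nonincreasing function
$$
D(\ell)=\sup\Big\{f(0)^2:\ \|f\|_h^2+\int_{-\infty}^\ell f^2\le1\Big\}.
$$
For fixed $\ell$, the Riesz theorem gives $r\in X_h$ with
$$
f(0)=\langle f,r\rangle_h+\int_{-\infty}^\ell fr\quad(f\in X_h),\qquad r(0)=\|r\|_h^2+\int_{-\infty}^\ell r^2=D(\ell).\tag{2}
$$
Applying the definition of $D(\ell-u)$ to $r(\cdot+u)$ gives
$$
r(u)^2\le D(\ell-u)D(\ell).\tag{3}
$$
As in Donoho (1994), one extremal function will supply both a least favorable perturbation and an estimator. Write
$$
h_\sigma(\omega)=\frac1\pi\int\frac{\sigma h(\xi)}{\sigma^2+(\omega-\xi)^2}\,d\xi .
$$

**Lemma 2 (Transforms in the lag).** *We have $D(0)=\alpha$, and for $\sigma>0$,*
$$
I_\pm(\sigma):=\int_0^\infty2\sigma e^{-2\sigma x}D(\pm x)\,dx=\frac1{2\pi}\int\big|e^{\mp2h_\sigma(\omega)}-1\big|\,d\omega .
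$$

*Proof.* We start from Wiener's factorization. Put $G(s)=\pi^{-1}\int h(\omega)(s-i\omega)^{-1}d\omega$. This function is analytic off $i[-\Omega,\Omega]$ and equals $\alpha/s+O(s^{-2})$ at infinity. Also $\operatorname{Re}G(\sigma+i\omega)=h_\sigma(\omega)$.

Thus $e^{\pm G}$ are bounded on the right half-plane. By the Paley–Wiener theorem, $1-e^{-G}$ and $e^G-1$ are the Laplace transforms of real functions $p_+,p_-\in L^2(0,\infty)$. Explicitly,
$$
p_\pm(x)=\pm\frac1{2\pi i}\oint\big(1-e^{\mp G(s)}\big)e^{sx}\,ds,\qquad p_\pm(0)=\alpha,\tag{4}
$$
where the integral is over any circle $|s|=R>\Omega$.

Let $F(\omega)$ be the boundary value of $e^G$ at $i\omega$, so that $|F|=e^h$ almost everywhere. The quantity $D(\ell)$ is the squared norm of $f\mapsto f(0)$ on a subspace of $X_h\oplus L^2(-\infty,\ell]$. Minimizing over extensions of this functional gives
$$
D(\ell)=\min_{\nu\in L^2[-\ell,\infty)}\frac1{2\pi}\int\Big(|\widehat\nu|^2+|1-\widehat\nu|^2(|F|^2-1)\Big).
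$$
The integrand equals $|F\widehat\nu-(F-1/\bar F)|^2+1-e^{-2h}$. Here $F-1/\bar F$ is the transform of $p_-(x)\mathbf 1\{x>0\}+p_+(-x)\mathbf 1\{x<0\}$. Also, $F\widehat\nu$ ranges over the transforms of all of $L^2[-\ell,\infty)$. Therefore, for $x\ge0$,
$$
D(x)=\frac1{2\pi}\int(1-e^{-2h})+\int_x^\infty p_+^2,\qquad D(-x)=D(0)+\int_0^xp_-^2 .
$$

On the line $\operatorname{Re}s=\sigma$, use the identities
$$
|1-e^{-G}|^2=2\operatorname{Re}(1-e^{-G})-(1-e^{-2h_\sigma}),\qquad |e^G-1|^2=(e^{2h_\sigma}-1)-2\operatorname{Re}(e^G-1).
$$
The terms $2\operatorname{Re}(\cdot)$ are $O(\omega^{-2})$ and are the Fourier transforms of $p_\pm(|x|)e^{-\sigma|x|}$. Each therefore integrates to $2\pi\alpha$. Plancherel's theorem gives
$$
\alpha\mp\int_0^\infty p_\pm^2e^{-2\sigma x}dx=\frac1{2\pi}\int|e^{\mp2h_\sigma}-1| .\tag{5}
$$
Take the upper signs and let $\sigma\to0$. Since $h_\sigma\to h$ in $L^1$, we obtain $D(0)=\alpha$. Hence
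$$
D(\pm x)=\alpha\mp\int_0^xp_\pm^2 ,\tag{6}
$$
and $I_\pm(\sigma)$ is the left side of (5). ∎

**Lemma 3 (Size of $D$).**

*(i) For $\ell\ge0$, $\ \alpha/\sqrt{1+\alpha\ell}\lesssim\max\{\Omega,D(\ell)\}$.*

*(ii) For $0<x\le16\alpha/\Omega^2$, $\ D(-x)\ge(\alpha/24)e^{\sqrt{\alpha x}/20}$.*

*(iii) If $\Omega/\alpha\to0$, then $D(x/\alpha)/\alpha\to\mathcal B(x)$ locally uniformly in $x\in\mathbb R$.*

*Proof.* (i) For $|\omega|\ge2\Omega$ we have $h_\sigma(\omega)\le4\alpha\sigma/\omega^2$. Thus $I_+(\sigma)\le\Omega+2\sqrt{\alpha\sigma}$. Monotonicity gives $(1-e^{-1})D(x)\le I_+(1/(2x))$, so $D(x)\le2\Omega+3\sqrt{\alpha/x}$.

Again by monotonicity, it suffices to treat $\ell\ge1/\alpha$. Put $\theta=1/320$, $\sigma=\theta^2/\ell$ and $b=\sqrt{\alpha\sigma}\ge\sigma$. If $b<\Omega$, the claim holds. Otherwise $h_\sigma\ge1/5$ on $[-b,b]$, and so
$$
\frac b{10}\le I_+(\sigma)\le2\sigma\int_0^\ell D+D(\ell)\le4\theta^2\Omega+12\theta b+D(\ell)\le\frac b{20}+D(\ell).
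$$

(ii) Since $h_\sigma\le\alpha/\sigma$ and $\int h_\sigma=\pi\alpha$, we have $e^{-2\sigma y}D(-y)\le I_-(\sigma)\le\alpha e^{2\alpha/\sigma}$. Optimizing $\sigma$ gives $D(-y)\le\alpha e^{4\sqrt{\alpha y}}$.

Now take $\sigma=4\sqrt{\alpha/x}\ge\Omega$. Then $D(-y)\le\alpha e^{\sigma y}$ for $y\ge x$, so $I_-(\sigma)\le D(-x)+2\alpha\le3D(-x)$. On $[-\sigma,\sigma]$ we have $h_\sigma\ge\alpha/(5\sigma)$. The inequality $e^z-1\ge ze^{z/2}$ then gives $I_-(\sigma)\ge(\alpha/8)e^{\alpha/(5\sigma)}$.

(iii) We have $G(\alpha s)\to1/s$ uniformly on $|s|=1$. By (4), locally uniformly,
$$
\frac{p_\pm(x/\alpha)}\alpha\longrightarrow\sum_{j\ge0}\frac{(\mp x)^j}{j!(j+1)!}.
$$
The limit is $\mathsf J_1(2\sqrt y)/\sqrt y$ at $y=\pm x$. Now apply (6). ∎

Let $\psi(\omega)=\inf_{k\ge0}L_k|\omega|^{-k}$. For $\eta\le1$, we have $\psi(\omega)\ge\eta$ exactly when $|\omega|\le J(\eta)$. So $\log_+(\psi/w)$ is bounded by $n$, is supported in $[-J,J]$, and has integral $2H$.

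**Lemma 4 (A perturbation hidden in the past).** *Let $T\ge J/w^2$ and $0\le\gamma\le H/(2n)$. Take $h(\omega)=\log_+(\psi(|\omega|+\gamma)/w)$ and $\varphi=r/D(\ell)$. Then $H/\pi\le\alpha\le2H/\pi$, with $\alpha=2H/\pi$ if $\gamma=0$. Moreover, $\varphi(0)=1$, $|\varphi|\le1$ on $(-\infty,0]$, and for all $k\ge0$,*
$$
\frac1T\sum_{s\in\mathbb Z,\ s<\ell T}\varphi(s/T)^2\le\frac{(1+w)^2}{D(\ell)},\qquad \frac1{2\pi}\int(|\omega|+\gamma)^k|\widehat\varphi|\le\frac{L_k}w\sqrt{\frac J{\pi D(\ell)}} .
$$

*Proof.* The shift by $\gamma$ removes at most $2n\gamma\le H$ from $\int h$. The pointwise claims follow from (2) and (3). Where $h>0$ we have $(|\omega|+\gamma)^ke^{h}\le L_k/w$. The last inequality follows by Cauchy–Schwarz, since $\|\varphi\|_h^2\le1/D(\ell)$.

For the sum, compare $\varphi$ with the step function $\varphi(\lfloor uT\rfloor/T)$. Their $L^2$ distance is at most
$$
\|\varphi'\|_2/T\le J\|\varphi\|_h/(wT)\le wD(\ell)^{-1/2}.
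$$
Since $\int_{-\infty}^\ell\varphi^2\le1/D(\ell)$, the triangle inequality finishes the proof. ∎

## Appendix B: Proof of Theorem 1

The upper bound is Theorem 2. For the lower bound, take $c=1/40$ and write $V=V_c(\ell)$. The hypotheses imply $T\ge J/w^2$.

**A family of bumps.** We construct a function $g$ and a number $\gamma$, with $\sqrt H\lesssim\gamma\le J$, such that:

- **(a)** $g(0)=3w$, and $|g(u)|\le w$ for $u\le-4/\gamma$;
- **(b)** $T^{-1}\sum_{s<\ell T}g(s/T)^2\lesssim w^2/V$;
- **(c)** $\|\sum_ig^{(k)}(\cdot-u_i)\|_\infty\le L_k/8$ for every $k\ge0$ and every finite $4/\gamma$-separated set $\{u_i\}$.

Let $U(u)=\operatorname{sinc}^2(\gamma u/2)$. It has type $\gamma$, is at most $1/4$ for $|u|\ge4/\gamma$, and satisfies $\sum_iU(u-u_i)\le3$. Applying (F1) to the sums $\sum_i\pm U(\cdot-u_i)$ gives $\sum_i|U^{(j)}(u-u_i)|\le3\gamma^j$.

First take $\gamma=H/(2n)$, with $\varphi$ and $D$ from Lemma 4. Lemma 3 with $\Omega=J$ gives $V\lesssim\max\{J,D(\ell)\}$. If $D(\ell)\ge2000J$, put $g=3w\varphi U$. Lemma 4 gives (a) and (b). By the Leibniz rule, the norm in (c) is at most
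$$
\frac{9w}{2\pi}\int(|\omega|+\gamma)^k|\widehat\varphi|\le\frac{L_k}8 .
$$

Otherwise $V\lesssim J$. In this case take $\gamma=J/72$ instead, and put $g=3wU$. Then (a) is immediate, and (b) holds with the sum taken over all $s\in\mathbb Z$. Property (c) follows from $wJ^k\le L_k$ and $w\le1/72$.

**A random environment.** Choose $q$ equal blocks of consecutive rounds in $[T/2,3T/4]$, at mutual distance at least $4T/\gamma$. We can take $q\gtrsim\max(1,\gamma)$ and block length $b$ with $qb\gtrsim T$. One block suffices when $\gamma$ is bounded.

A *cell* is a pair $j=(a,i)$ of an arm $a\ge1$ and a block $i$. There are $d=(K-1)q$ cells. Independently, leave each cell empty with probability $1/2$, and otherwise give it a peak $t_j$ drawn uniformly from its block. For the resulting configuration $\theta$, set
$$
\mu_0\equiv\frac34,\qquad\mu_a=\frac14+\sum_{j=(a,i)\text{ occupied}}g(\cdot-t_j/T).
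$$
By (c), this environment lies in $\mathcal M$, and $\mu_a\in[1/8,3/8]$ for $a\ge1$. Each pull of such an arm costs at least $3/8$.

**The first missed peak.** Order the peaks of $\theta$ by time, breaking ties by arm. Call a peak $(t,a)$ *missed* if $\mathscr C_t(a)$ is at distance more than $w$ from $\tau_t^\theta(a)$. For occupied $j$, let $\mathcal E_j(\theta)$ be the event that $j$ is the first missed peak of $\theta$. This event belongs to $\mathscr F_{t_j-1+\ell T}$. The events are disjoint, so validity gives $\sum_j\mathbb P_\theta(\mathcal E_j(\theta))\le\delta$.

Let $\theta\setminus j$ be $\theta$ with cell $j$ emptied. By (a), this changes the effect by $3w$ at peak $j$ and by at most $w$ at earlier peaks. Validity therefore gives $\mathbb P_{\theta\setminus j}(\mathcal E_j(\theta))\ge1-\delta$.

Let $\mathrm{KL}_j(\theta)$ be $\mathrm{KL}(\mathbb P_{\theta\setminus j}\,\|\,\mathbb P_\theta)$ restricted to $\mathscr F_{t_j-1+\ell T}$. By data processing,
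$$
\mathrm{KL}_j(\theta)\ge(1-\delta)\log\frac1{\mathbb P_\theta(\mathcal E_j(\theta))}-\log2 .
$$
Average over a uniform $j$, and over $\theta$ conditioned on $j$ being occupied. The average of $\mathbb P_\theta(\mathcal E_j(\theta))$ is at most $2\delta/d$. By Jensen's inequality and $d\gtrsim K\sqrt H$, the average of $\mathrm{KL}_j(\theta)$ is at least
$$
(1-\delta)\log\frac d{2\delta}-\log2\gtrsim\Lambda .\tag{7}
$$

**Counting pulls.** For $j=(a,i)$, the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), applied round by round, gives
$$
\mathrm{KL}_j(\theta)\le10\sum_{s<t_j+\ell T}\mathbb P_{\theta\setminus j}(A_s=a)\,g\Big(\frac{s-t_j}T\Big)^2 .
$$
The configuration $\theta\setminus j$ is independent of $t_j$. Its law is the prior conditioned on an event of probability $1/2$. Hence the average of $\mathbb P_{\theta\setminus j}(A_s=a)$ is at most $2\bar{\mathbb P}(A_s=a)$, where $\bar{\mathbb P}$ is the mixture law.

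Average over $t_j$ and sum over the disjoint blocks. By (b), the average of $\mathrm{KL}_j(\theta)$ is at most a universal constant times
$$
\frac1d\cdot\frac Tb\cdot\frac{w^2}V\sum_{s\le T}\bar{\mathbb P}(A_s\ne0)\ \lesssim\ \frac{w^2}{KV}\sum_{s\le T}\bar{\mathbb P}(A_s\ne0).
$$
Together with (7), this shows that the Bayes regret is $\gtrsim KV\Lambda/w^2$.

For intervals issued after round $T$, use the bump $g=3wU$ and compute all divergences on $\mathscr F_T$. The same argument gives $KJ\Lambda/w^2$. ∎

## Appendix C: Proof of Theorem 2

We fix the constants in the order $C_1,C_2,C,c_1,c_0$. Write $\eta_j=e^{j-M}$, $x_0=\operatorname{Re}y_0$, $E=e^{2B|\operatorname{Im}y_0|}$ and $V=V_C(\ell)$.

Given $C_1$, Lemma 1 yields $\Omega_0\lesssim J$, $\sum_j\Omega_j\lesssim H$ and $M\lesssim n\le\sqrt H$. So we can choose $C_2$ such that
$$
\sum_j\lambda_j\le B/8,\qquad B\ge32\,\Omega_0|y_0|.\tag{8}
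$$
Then $W$ has type $B/4$. The implied constants in (9)–(12) use only (8) and do not depend on $C_1$ or $C_2$. We repeatedly use $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$.

**Size of $\Phi$.** We have $\Phi(0)=0$ and
$$
|\Phi(y)|\lesssim\frac{EB}{(1+B|\operatorname{Re}y-x_0|)^2}\qquad\text{for }|\operatorname{Im}y|\le1/B.\tag{9}
$$
In particular, $\|\Phi\|_1\lesssim E$. For real $|y|\ge1/2$, we have $\lambda_j|y-y_0|\ge8|y|\ge4$ for all $j$. Hence $|\Phi(y)|\lesssim E4^{-M}y^{-2}$ there, and
$$
\int_{|y|>1/2}|\Phi|\lesssim E\eta_0 .\tag{10}
$$

**Bias.** Let $g$ have type $\Omega_j$ and satisfy $\|g\|_\infty\le1$. We claim that
$$
\Big|\int_{\mathbb R}\Phi(y)g(y^2)\,dy-g(\ell)\Big|\lesssim E4^{-j}.\tag{11}
$$
Put $R=B/(16\Omega_j)\ge2|y_0|$. Let $\Gamma_+$ and $\Gamma_-$ be the real line with $[-R,R]$ replaced by the upper and lower semicircle, respectively.

Move the integral to $\Gamma_-$, and expand $\sin(B(y-y_0))$ and $\cos(By)$ into exponentials. Then move the two terms containing $e^{iBy}$ to $\Gamma_+$. The only pole crossed is at $y_0$, and it contributes $W(0)g(y_0^2)=g(\ell)$.

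On both contours, (F1) gives $|g(y^2)|\le e^{B|\operatorname{Im}y|/8}$. Also $|y-y_0|\ge|y|/2$, so $\lambda_i|y-y_0|\ge4|y|/R$ for $i\le j$. Therefore
$$
|W(y-y_0)|\lesssim e^{B(|\operatorname{Im}y|+|\operatorname{Im}y_0|)/4}\,4^{-j}\,\frac R{|y|}\min\Big(1,\frac1{B|y|}\Big).
$$
On its own contour, $|e^{\pm iBy}|=e^{-B|\operatorname{Im}y|}$. Each of the four remaining integrands is thus $O(E4^{-j}R/|y|^2)$, which proves (11).

Apply (11) to the pieces $g_j$ of Lemma 1(iii) with $\varepsilon=1$. Use $\|\Phi\|_1\lesssim E$ for $g_*$, and (10) for the truncation. Since $\int\kappa f=\operatorname{Re}\int_{-1/2}^{1/2}\Phi(y)f(y^2)dy$, every $f\in\mathcal S$ satisfies
$$
\Big|\int\kappa f-f(\ell)\Big|\lesssim E\eta_0\Big(1+\sum_{j\ge0}(e/4)^j\Big)\lesssim we^{-C_1}\cdot Ee^{-H/J}.\tag{12}
$$
If $\ell\ge0$, then $E=1$. If $-c_0H/J^2\le\ell<0$, then $B\le2C_2\sqrt H$, so
$$
\log E\le4C_2\sqrt{H|\ell|}\le H/J
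$$
for small $c_0$. We may therefore fix $C_1$ so that the bias in (12) is at most $w/16$. Taking $C=8C_2$ also gives $E^2\lesssim V/J$.

**Norms of $\kappa$.** First, $\|\kappa\|_1\le\|\Phi\|_1\lesssim V/J$. By (9), together with the Schwarz lemma on $|y|\le1/B$,
$$
\|\kappa\|_2^2\le\int\frac{|\Phi(y)|^2}{|y|}dy\lesssim\int\frac{E^2B^3\,dy}{(1+B|y|)(1+B|y-x_0|)^4}\lesssim\frac{E^2B^2}{1+Bx_0}\lesssim V.
$$
The third inequality uses $1+Bx_0\le(1+B|y|)(1+B|y-x_0|)$. The last follows by substituting the definition of $B$.

The entire function $\Phi(y)/y$ is $O(EB^2)$ on the strip in (9). By Cauchy's estimate, $\kappa$ has total variation $O(EB^3)$, and $\|\kappa\|_\infty\lesssim EB^2$. Since $B\lesssim H$, it follows that
$$
\|\kappa(\cdot+z)-\kappa\|_2^2\lesssim E^2B^5|z|\lesssim VH^5|z| .
$$

**Validity.** Put $\Delta=m/T\le c_1w^2/(V\Lambda)$. If $c_0\le c_1$, then $m\ge K$, and the number of reserved rounds is at most $K\lceil T/m\rceil\lesssim\mathcal P_C(\ell)$. The estimate $\widehat\mu_{t,a}$ evaluates $Z_a$ only on $[3/16,\,t/T+\ell]$. It is therefore well defined and $\mathscr F_{t-1+\ell T}$-measurable.

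By Lemma 1(ii), $|\mathbb EZ_a(u)-\mu_a(u)|\le2J\Delta$. Applying (12) to $f(x)=\mu_a(t/T+\ell-x)$ gives, for small $c_1$,
$$
|\mathbb E\widehat\mu_{t,a}-\mu_{t,a}|\le w/16+2J\Delta\|\kappa\|_1\le w/8 .
$$

The error $X_t=\widehat\mu_{t,a}-\mathbb E\widehat\mu_{t,a}$ is a weighted sum of independent centered Bernoulli variables. Each weight integrates $\kappa$ over an interval of length $\Delta$. By Cauchy–Schwarz and Hoeffding's lemma, $X_t$ is sub-Gaussian with variance proxy $v^2\asymp\Delta V$. Likewise, $X_t-X_{t'}$ has variance proxy $v^2H^5|t-t'|/T$.

Split the horizon into $\lceil H^5\rceil$ equal intervals. Each has covering number $O(\epsilon^{-2})$ at radius $\epsilon v$ in the corresponding metric, for $\epsilon\le1$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives $\max|X_t|\lesssim v(1+z)$ on each interval, with probability at least $1-4e^{-z^2}$.

A union bound over intervals and arms gives $\max|X_t|\lesssim v\sqrt\Lambda\lesssim\sqrt{c_1}\,w$ with probability at least $1-\delta$. For small $c_1$, every mean is then estimated within $w/4$, and all intervals cover. ∎

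## Appendix D: Proof of Theorem 3

Fix a small $\varepsilon>0$. Limits are taken along the sequence of problems, and $\varepsilon\to0$ at the end. Note that $J/H\to0$, $\ell\to0$ and $\delta\to0$.

**Lower bound.** Take $\varphi$ from Lemma 4 with $\gamma=0$. By Lemma 3(iii), $D:=D(\ell)\sim(2H/\pi)\mathcal B(x)$.

Let $\mathbb P_\circ$ be the law under $\mu_0\equiv1$ and $\mu_1\equiv1/3$. Put $v=2/9$ and $b=1/2+\varepsilon$. For a target $t$, let $\mathbb P_\pm$ be the laws under $\mu_0\equiv1$ and $\mu_1=1/3\pm bw\varphi(\cdot-t/T)$. By Lemma 4, the $k$th derivative of the perturbation is $o(L_k)$, uniformly in $k\ge0$. So these environments eventually belong to $\mathcal M$, and the perturbation tends to zero uniformly. Define
$$
Q_t=\sum_{1\le s<t+\ell T}\mathbf 1\{A_s=1\}\varphi\Big(\frac{s-t}T\Big)^2,\qquad Q^\star=\frac{(1-3\varepsilon)\,2v\log(1/\delta)}{b^2w^2}.
$$

Let $Z_\pm=d\mathbb P_\circ/d\mathbb P_\pm$ on $\mathscr F_{t-1+\ell T}$. For one pull with perturbation $\zeta\to0$, the $\varepsilon$th moment of the likelihood ratio under $\mathbb P_\circ$ is $1+(1+o(1))\varepsilon(1+\varepsilon)\zeta^2/(2v)$. Successive conditioning gives
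$$
\mathbb E_\circ\Big[Z_\pm^\varepsilon\exp\Big(-(1+o(1))\,\varepsilon(1+\varepsilon)\frac{b^2w^2Q_t}{2v}\Big)\Big]\le1 .
$$
Since $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$, Markov's inequality yields
$$
\mathbb P_\circ(Z_\pm>\delta^{\varepsilon-1},\ Q_t\le Q^\star)\to0 .
$$

Let $O_\pm$ be the event that $\mathscr C_t(1)$ omits $-2/3\pm bw$. Validity gives $\mathbb P_\pm(O_\pm)\le\delta$, and hence $\mathbb P_\circ(O_\pm,\ Z_\pm\le\delta^{\varepsilon-1})\le\delta^\varepsilon$. Because $2bw>w$, validity also gives $\mathbb P_\circ(O_+\cup O_-)\ge1-\delta$. Thus $\mathbb P_\circ(Q_t\le Q^\star)\to0$, uniformly in $t$.

Sum over the $(1/2-o(1))T$ targets. If $N_1$ counts the pulls of arm 1, Lemma 4 gives $\sum_tQ_t\le(1+w)^2TN_1/D$. Therefore $\mathbb E_\circ N_1\ge(1/2-o(1))DQ^\star$. Each pull costs $2/3$. As $\varepsilon\to0$, the resulting bound becomes $\frac{16}{27}D\log(1/\delta)/w^2\sim\mathcal P^\star$.

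**A kernel with the exact variance.** Put $M=\lceil n+3\log n\rceil$, $\eta_j=e^{j-M}$ and $\gamma=\varepsilon H/n^2\to\infty$. Define
$$
U(u)=\operatorname{sinc}^M(\gamma u),\qquad\Omega_j=(1+\varepsilon)J(\eta_j)+\gamma M,\qquad h=\sum_{j=0}^{M-1}\mathbf 1_{[-\Omega_j,\Omega_j]} .
$$
By Lemma 1 and $J\log n=o(H)$, we have $H\le\sum_j\Omega_j\le(1+2\varepsilon+o(1))H$ and $\Omega_0=o(H)$. Let $D$ and $r$ now refer to this $h$, and put $\kappa=rU\mathbf 1_{[-\varepsilon,\ell]}$.

By (2) and Lemma 3(iii), eventually
$$
\|\kappa\|_2^2\le D(\ell)\le(1+C_x\varepsilon)\frac{2H}\pi\mathcal B(x),
$$
where $C_x$ depends only on $x$. By (3), $\|\kappa\|_\infty\le\sqrt{D(0)D(\ell)}=O(H)$. Since $\|U\|_2^2\le\pi/\gamma$, we also have
$$
\|\kappa\|_1\le\int_{-\infty}^\ell|rU|\le\sqrt{D(\ell)}\,\|U\|_2=O(n).
$$

Decompose $f\in\mathcal S$ by Lemma 1(iii). The spectrum of $Ug_j$ lies in $[-\Omega_j,\Omega_j]$, where $h\ge j+1$. Hence $\|Ug_j\|_h\le8\eta_0\|U\|_2$, and (2) gives
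$$
\Big|g_j(0)-\int_{-\infty}^\ell rUg_j\Big|=|\langle Ug_j,r\rangle_h|=O(n\eta_0).
$$
The piece $g_*$ also contributes $O(n\eta_0)$. Truncation at $-\varepsilon$ contributes $O(n(\gamma\varepsilon)^{1-M})=O(n\eta_0)$. Thus, uniformly on $\mathcal S$,
$$
\Big|\int\kappa f-f(0)\Big|=O(n^2\eta_0)=o(w).
$$

**The sampling rule.** Put
$$
N^\star=\frac{16}\pi\,\mathcal B(x)\,\frac{H\log(1/\delta)}{w^2},
$$
so that $\mathcal P^\star=2N^\star/27$ and $T/N^\star\to\infty$.

On rounds divisible by three, make between $\varepsilon N^\star/2$ and $\varepsilon N^\star$ equally spaced *pilot* pulls, alternating between the arms. Let $\widehat p_a(s)$ average the last $\lceil2\varepsilon^{-4}\log(8T/\delta)\rceil$ pilot rewards of arm $a$ before round $s$. These rewards span a time $O(w^2/H)$, over which the means move by $o(1)$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$
|\widehat p_a(s)-\mu_{s,a}|\le\varepsilon^2\quad\text{for both arms and all }s\ge T/4 .\tag{13}
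$$

*Main* pulls of arm $a$ use rounds congruent to $a+1$ modulo three, starting with the first such round after $(1/2-2\varepsilon)T$. Call a main pull at round $s$ *trailing* if $\widehat p_a(s)<\widehat p_{1-a}(s)-4\varepsilon^2$. Set
$$
N_a(s)=\begin{cases}\big(\widehat p_a(s)(1-\widehat p_a(s))+\sqrt\varepsilon\big)N^\star,&\text{if the pull is trailing},\\ N^\star/\varepsilon,&\text{otherwise.}\end{cases}
$$
The next main pull of that arm comes $3\lfloor T/(3N_a(s))\rfloor$ rounds later. Call the intervening interval of rescaled time the *span* of the pull at $s$. Its length is $O(1/N^\star)$.

Let $Z_a(u)$ be the last main reward of arm $a$ before round $uT$. Put $\widehat\mu_{t,a}=\int\kappa(u)Z_a(t/T+u)du$, and report $[\widehat\mu_{t,1}-\widehat\mu_{t,0}\pm w/2]$. Give all remaining rounds to the reward learner.

**Validity.** Condition on the pilot rewards. The main schedule is then deterministic, and the main rewards are independent. The bias is $o(w)+O(Jn/N^\star)=o(w)$.

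Suppose (13) holds. A trailing arm is inferior by at least $2\varepsilon^2$, while the means move by $o(1)$ over a span. So trailing spans of different arms never overlap.

For a trailing pull, the reward variance times the span length is at most $(1-\sqrt\varepsilon)/N^\star$. For any other pull it is at most $\varepsilon/N^\star$. By Cauchy–Schwarz on each span, for small $\varepsilon$,
$$
\operatorname{Var}(\widehat\mu_{t,1}-\widehat\mu_{t,0})\le\frac{(1-\sqrt\varepsilon+\varepsilon)\|\kappa\|_2^2}{N^\star}\le\frac{(1-\varepsilon)w^2}{8\log(1/\delta)} .
$$
Each weight is $O(H/N^\star)=O(w^2/\log(1/\delta))$. Bernstein's inequality therefore bounds the failure probability at one target by $2\delta^{1+\varepsilon/2}$, eventually. Since $\log T=o(\log(1/\delta))$, the union over targets has probability at most $\delta/2$. The procedure is valid.

**Regret.** The pilot costs at most $\varepsilon N^\star$. On (13), a non-trailing main pull has gap at most $6\varepsilon^2$, so these pulls cost at most $13\varepsilon N^\star$ in total.

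A trailing pull with mean $p$ costs at most $1-p$. Per unit length of its span, this is at most
$$
(1+o(1))(1-p)\big(p(1-p)+2\sqrt\varepsilon\big)N^\star\le\big(4/27+3\sqrt\varepsilon\big)N^\star .
$$
Trailing spans are disjoint and have total length at most $1/2+2\varepsilon+o(1)$. Failure of (13) adds $O(\delta N^\star/\varepsilon)=o(N^\star)$ in expectation.

Hence the reserved rounds cost at most $(2/27+O(\sqrt\varepsilon))N^\star$. The reserved set depends only on the pilot rewards, so the other rounds cost at most $\mathscr R_T^\circ+o(1)$. Letting $\varepsilon\to0$ proves the upper bound.

Finally, Remark 1 and $J\lesssim w^2\mathcal P^\star$ give $\mathscr R_T^\circ\lesssim\mathcal P^\star(wT/\mathcal P^\star)^{2/3}$, which proves the last assertion. ∎
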